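\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newtheorem*{definition}{Definition}

\newcommand{\RPD}{\textsf{\textbf{RPD}}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\SS}{\mathbb{S}}
\newcommand{\Id}{\mathcal{I}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MAD}{\mathsf{MAD}}
\newcommand{\med}{\mathsf{med}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\set}[1]{\left\lbrace #1 \right\rbrace}
\newcommand{\abs}[1]{\left|{#1}\right|}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
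\newcommand{\pto}{\overset{\pr}{\longrightarrow}}

\title{Projection depth for functional data:\\ Regularization by random directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regularized projection depth of functional data discards the directions in which the median absolute deviation (MAD) is below a threshold $\beta$. In practice, the curves are discretized to dimension $d$, the threshold is a quantile of the MAD in a uniformly random direction, and only $M$ random directions are examined. We ask how much regularization this procedure really applies, letting $d$ and $M$ grow at any relative rate.
(i) At each fixed curve, the computed depth is asymptotically equivalent to the exact depth with the larger threshold $\beta/\sqrt{1-M^{-2/d}}$. This requires continuous projections with uniformly identifiable medians and MADs, but no moments or symmetry.
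(ii) For elliptical distributions with scatter $\Sigma$ and no threshold, the computed outlyingness is, up to an explicit error, a ridge Mahalanobis distance whose ridge $\lambda$ solves $\det(\Id+\Sigma/\lambda)=M^2$.
We then study population ranks of Gaussian curves with eigenvalues $\sigma_j\sim c_0j^{-\alpha}$, under an accuracy condition on the discretization.
(iii) We find the limiting Kendall correlation of the computed and the intended ranks. It is one exactly when $\log M/d\to\infty$, and zero exactly when $\log M/d\to0$.
(iv) The best set of $M$ directions common to all curves recovers the intended ranks if $\log M\gg d^{1/(2\alpha)}$, and has vanishing correlation with them if $\log M\ll d^{1/(2\alpha)}$.
\end{abstract}

\bigskip
\noindent\textbf{Keywords:}
functional data analysis; projection depth; random projections; implicit regularization

\medskip
\noindent\textbf{MSC 2020:}
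62R10; 62G20; 60D05

\section{Introduction}

A statistical depth orders observations from the center of a distribution outward. Several depths do so by inspecting all one-dimensional projections of the data and keeping the least favorable one. Such a depth can rarely be evaluated exactly, and it is common to inspect only finitely many randomly chosen projections \citep{Dyckerhoff2004,Cuesta2008}. For functional data, this shortcut interacts with the definition of the depth itself.

To describe the problem, let $X\sim P_X$ be a random element of a separable Hilbert space $\HH$. For $v\in\HH$, let $m(v)=\med[\inner{X,v}]$ and $s(v)=\MAD[\inner{X,v}]$ be the median and the median absolute deviation (MAD) of the projection of $X$. The outlyingness of $x\in\HH$ in a direction $v$ with $s(v)>0$ is
\begin{equation*}
O_v(x)=O_v(x;P_X)=\frac{\abs{\inner{x,v}-m(v)}}{s(v)}.
\end{equation*}
The projection depth \citep{Zuo2003} is the infimum of $(1+O_v(x))^{-1}$ over all unit vectors $v$. In infinite dimension it can vanish almost everywhere \citep{Chakraborty2014}. Following the regularized halfspace depth of \citet{Yeon2025}, \citet{BNY2025} therefore keep only the unit vectors with $s(v)\geq\beta$. The result is the \emph{regularized projection depth} (\RPD{}), which is positive whenever $\beta>0$.

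Their implementation has three steps. The curves are discretized to dimension $d$. The threshold $\beta$ is taken to be a quantile of $s(V)$, with $V$ uniform on the unit sphere. Finally, the infimum is replaced by a minimum over $M$ uniform directions that pass the threshold. The values used are $d=101$ and $M=10\,000$.

The set of directions is thus reduced twice, once by $\beta$ and once by $M$, and either reduction alone prevents degeneracy. This raises the question of the present paper: \emph{how much of the regularization comes from $\beta$, and how much from $M$?} We show that the second reduction is asymptotically of the same kind as the first. Sampling $M$ directions has the effect of replacing
\begin{equation}\label{eq:main}
\beta\qquad\text{by}\qquad\frac{\beta}{\sqrt{1-M^{-2/d}}}.
\end{equation}

Earlier work treats the sampling of directions as a source of error. \citet[Theorem~5]{BNY2026} prove that the random \RPD{} converges to the exact one as $M\to\infty$ when the law of the directions, and hence the grid, is fixed. \citet{Nagy2020} give uniform approximation rates for the halfspace and projection depths in a fixed dimension. \citet{Briend2025} show that, for isotropic log-concave laws, approximating the halfspace depth of a point of intermediate depth takes exponentially many directions. We instead identify the quantity that is being computed, including when the approximation error does not vanish, for data that are far from isotropic. To our knowledge, no such description is available for \RPD{} or for the classical projection depth with a general scatter.

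\subsection*{Contributions and structure of the paper}

Section~\ref{sec2} establishes \eqref{eq:main} under a regularity condition on the quantiles of the projections, for both the population and the sample algorithm. Section~\ref{sec3} treats elliptical distributions with no threshold, where random directions act as a ridge penalty. It then compares the computed and the intended ranks of Gaussian curves with polynomially decaying eigenvalues. In the same model, Section~\ref{sec4} determines how many directions are needed to obtain the intended ranks. All proofs are in the Appendix.

\subsection*{Notations}

The space $\HH$ is infinite-dimensional, with norm $\norm{\cdot}$, unit sphere $\SS$ and identity $\Id$. We abbreviate $\Sigma+\lambda\Id$ to $\Sigma+\lambda$. A median is the midpoint of the set of medians. A \emph{discretization} is a sequence of subspaces $\HH_d\subset\HH$ of dimension $d$ whose orthogonal projections satisfy $\Pi_dx\to x$ for each $x\in\HH$. Step functions on $d$ equal cells in $L^2[0,1]$ are the standard example. The unit sphere of $\HH_d$ is $\SS_d$, and $\nu_d$ is the uniform distribution on it. Limits are taken as $d\to\infty$, and $M\geq2$ may depend on $d$. For positive sequences, $a_d\sim b_d$ means $a_d/b_d\to1$, and $a_d\ll b_d$ means $a_d/b_d\to0$. We write $a_d\asymp b_d$ if the ratio is eventually bounded away from $0$ and $\infty$.

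\section{Random projection depth and its effective threshold}\label{sec2}

We first name the two depths to be compared. Both are evaluated on the discretized data, so they differ only in the directions they use.

\begin{definition}
The \emph{exact} \RPD{} in $\HH_d$ with threshold $\beta>0$ is
\[
D_{\beta,d}(x)=\bigl(1+\Gamma_{x,d}(\beta)\bigr)^{-1},\qquad
\Gamma_{x,d}(\beta)=\sup\set{O_v(x)\colon v\in\SS_d,\ s(v)\geq\beta}.
\]
Fix $u\in(0,1)$ and let $\beta_d=\inf\set{t\colon\nu_d(s\leq t)\geq u}$. Draw $V_1,\dots,V_M$ independently from $\nu_d$ conditioned on $\set{s\geq\beta_d}$. The \emph{random} \RPD{} is
\[
D^{(M)}_d(x)=\bigl(1+\Gamma^{(M)}_{x,d}\bigr)^{-1},\qquad \Gamma^{(M)}_{x,d}=\max_{i\leq M}O_{V_i}(x).
\]
We call $\beta_d$ the \emph{nominal threshold}. The \emph{effective threshold} is
\[
\beta_d^*=\beta_d/\rho_d,\qquad\text{where }\rho_d=\sqrt{1-M^{-2/d}}.
\]
\end{definition}

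Given an independent sample $X_1,\dots,X_n$ from $P_X$, the same algorithm can be run with the empirical distribution $\widehat P_n$ in place of $P_X$. We denote the resulting MAD, threshold and random depth by $\widehat s$, $\widehat\beta_d$ and $\widehat D^{(M)}_d$.

Our only assumption in this section says that the median and the MAD are identifiable uniformly over the directions.

\begin{enumerate}[label=(A),ref=(A)]
\item\label{A} For each $v\neq0$, the distribution function of $\inner{X,v}$ is continuous. For each $\eps\in(0,1)$ there is $\delta(\eps)>0$ such that, for all $v\neq0$ and $Y_v=(\inner{X,v}-m(v))/s(v)$, each of the events
\[
\set{Y_v\leq-\eps},\quad\set{Y_v\geq\eps},\quad\set{\abs{Y_v}\leq1-\eps},\quad\set{\abs{Y_v}\geq1+\eps}
\]
has probability at most $1/2-\delta(\eps)$.
\end{enumerate}

Condition~\ref{A} holds if the law of $Y_v$ has a positive density and does not depend on $v$. This covers Gaussian laws with positive definite covariance and their positive scale mixtures, however heavy the tails. It also holds for log-concave laws not concentrated on a hyperplane, because the univariate log-concave laws with mean zero and variance one form a weakly compact set.

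\begin{theorem}[Effective regularization]\label{thm:eff}
Suppose that~\ref{A} holds, let $x\in\HH$, and let $M\to\infty$ at an arbitrary rate. Then:
\begin{enumerate}[label=\upshape{(E\arabic*)}]
\item\label{E1} (\textbf{Size of the thresholds}) $\beta_d\asymp d^{-1/2}$ and $\beta_d^*\asymp\min\set{d,\log M}^{-1/2}$.
\item\label{E2} (\textbf{Population version}) $D^{(M)}_d(x)\big/D_{\beta_d^*,d}(x)\pto1$.
\item\label{E3} (\textbf{Sample version}) If $n=n_d$ satisfies $\log M\ll n$, then $\widehat D^{(M)}_d(x)\big/D_{\widehat\beta_d/\rho_d,\,d}(x)\pto1$, where the denominator is the exact depth with respect to $P_X$.
\end{enumerate}
\end{theorem}

The theorem concerns ratios because the depths tend to zero at every curve where the unregularized depth degenerates. For Gaussian data with positive definite covariance, that is almost every curve \citep[Theorem~1]{BNY2025}. Theorem~\ref{thm:ranks} below shows that the factor $\rho_d$ cannot be omitted.

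On a fine grid, meaning $\log M\ll d$, we have $\beta_d^*\sim\sqrt d\,\beta_d/\sqrt{2\log M}$. The order of the regularization is then set by $M$ alone, and the level $u$ contributes only a bounded factor. Refining the grid lowers the nominal threshold but not the order of the effective one. For $d=101$ and $M=10\,000$, the factor $1/\rho_d$ is about $2.45$.

\begin{remark}
The number $\rho_d$ is known as the approximate largest inner product of a fixed unit vector with $M$ uniform directions; see \citet{Zhang2017}. The proof of Theorem~\ref{thm:eff} shows more. In any seminorm given by a trace-class operator, $M$ uniform directions behave like the \emph{solid} ball of radius $\rho_d$, at a resolution finer than $d^{-1/2}$. This is a spherical counterpart of the theorem of \citet{Goodman1988} on the shape of Gaussian samples. A point $\rho_dv$ of that ball passes the threshold $\beta_d$ exactly when $s(v)\geq\beta_d^*$.
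\end{remark}

\section{Theoretical properties}\label{sec3}

In Subsection~\ref{sec3.1} we remove the threshold and identify the regularization that remains. In Subsection~\ref{sec3.2} we pass from depth values to the ranks they induce.

\subsection{Random depth without a threshold}\label{sec3.1}

Let $X$ be elliptically symmetric in $\R^d$, with center $\mu$ and positive definite scatter $\Sigma$, scaled so that $m(v)=\inner{\mu,v}$ and $s(v)=\norm{\Sigma^{1/2}v}$. For $\lambda>0$, put
\begin{equation}\label{eq:RJN}
\begin{gathered}
R_x(\lambda)=\inner{x-\mu,(\Sigma+\lambda)^{-1}(x-\mu)},\\
J(\lambda)=\tfrac12\log\det(\Id+\Sigma/\lambda),\qquad
N(\lambda)=\tr\bigl(\Sigma(\Sigma+\lambda)^{-1}\bigr).
\end{gathered}
\end{equation}
Thus $R_x(\lambda)$ is a squared Mahalanobis distance with ridge $\lambda$, and $N(\lambda)$ is the associated effective dimension. A related regularized distance was proposed for functional data by \citet{Berrendero2020}. Here the ridge appears without being asked for.

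\begin{theorem}[Random directions act as a ridge]\label{thm:ridge}
In this setting, let $d,M\geq2$, let $V_1,\dots,V_M$ be independent and uniform on the unit sphere, and let $\lambda_M>0$ be the solution of
\[
\det(\Id+\Sigma/\lambda_M)=M^2.
\]
Then, for every $x\neq\mu$ and $\eps\in(0,1]$,
\[
\pr\left(e^{-\eps}\leq\frac{\max_{i\leq M}O_{V_i}(x)}{\sqrt{R_x(\lambda_M)}}\leq e^{\eps}\right)\geq1-\frac{5}{\sqrt\eps}\exp\left(-\frac{\eps N(\lambda_M)}{4}\right).
\]
\end{theorem}

Neither the ridge nor the bound depends on $x$. The dimension and the conditioning of $\Sigma$ enter the bound only through $N(\lambda_M)$.

For elliptical functional data with a positive definite trace-class scatter $\Sigma$, the theorem applies to $\Sigma_d=\Pi_d\Sigma\Pi_d$ on $\HH_d$. Then $\lambda_M\leq\tr\Sigma/(2\log M)$, and the eigenvalues of $\Sigma_d$ converge to those of $\Sigma$. Hence $N(\lambda_M)\to\infty$, and the relative error vanishes, however $d$ and $M$ tend to infinity.

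\subsection{Induced ranks}\label{sec3.2}

Theorem~\ref{thm:eff} does not by itself determine ranks. In the Gaussian model below, the depths of two independent curves have ratio tending to one, so their order is decided by terms of smaller size. We assume the following.

\begin{enumerate}[label=(G),ref=(G)]
\item\label{G} $X$ is Gaussian with mean $\mu$ and positive definite scatter $\Sigma$, scaled so that $s(v)=\norm{\Sigma^{1/2}v}$. The eigenvalues of $\Sigma$ satisfy $\sigma_j\sim c_0j^{-\alpha}$ as $j\to\infty$, with $c_0>0$ and $\alpha>1$. The operator norm of $\Sigma^{1/2}(\Id-\Pi_d)\Sigma^{1/2}$ is $o(1/d)$.
\end{enumerate}

The last requirement holds when $\HH_d$ is spanned by the first $d$ eigenfunctions. It also holds for Brownian motion and step functions, where $\alpha=2$ and the norm is $O(d^{-2})$.

We measure the agreement of two depths $D$ and $D'$ by Kendall's coefficient
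\[
\tau(D,D')=\E\operatorname{sign}\bigl[(D(X)-D(X'))(D'(X)-D'(X'))\bigr].
\]
Here $X,X'\sim P_X$ are independent of each other and of any random directions. Both curves are evaluated with the same directions, and the expectation also averages over these directions. With $a=1-1/\alpha$, define
\[
\psi_\alpha(\varrho)=\frac{\varrho^{-a}-\varrho^{a}}{a\,(\varrho^{-1}-\varrho)}\quad\text{for }0<\varrho<1,\qquad\psi_\alpha(0)=0,\quad\psi_\alpha(1)=1.
\]

\begin{theorem}[Computed and intended ranks]\label{thm:ranks}
Suppose that~\ref{G} holds and $M\to\infty$. Then:
\begin{enumerate}[label=\upshape{(R\arabic*)}]
\item\label{R1} (\textbf{Effective threshold}) $\tau\bigl(D^{(M)}_d,D_{\beta_d^*,d}\bigr)\to1$.
\item\label{R2} (\textbf{Nominal threshold}) If $\rho_d\to\varrho\in[0,1]$, then
\[
\frac{D_{\beta_d,d}(X)}{D^{(M)}_d(X)}\pto\varrho^{1/\alpha}
\qquad\text{and}\qquad
\tau\bigl(D^{(M)}_d,D_{\beta_d,d}\bigr)\to\frac2\pi\arcsin\psi_\alpha(\varrho).
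\]
\item\label{R3} (\textbf{Extreme regimes}) The coefficient $\tau\bigl(D^{(M)}_d,D_{\beta_d,d}\bigr)$ tends to $1$ if and only if $\log M\gg d$. It tends to $0$ if and only if $\log M\ll d$.
\end{enumerate}
\end{theorem}

With polynomially many directions, the computed ranks are thus asymptotically uncorrelated with the ranks they are meant to approximate. They are nevertheless meaningful: by~\ref{R1}, they agree with the ranks of another member of the \RPD{} family.

For Brownian motion, $\psi_2(\varrho)=2\sqrt\varrho/(1+\varrho)$. Substituting $\varrho=\rho_d$ with $M=10\,000$ in~\ref{R2} gives a coefficient of $0.72$ for $d=101$ and $0.45$ for $d=1001$. These numbers illustrate the limit formula and are not finite-sample guarantees.

\section{An application: Choosing the directions}\label{sec4}

Suppose that the ranks of the exact \RPD{} with a given small threshold $\gamma_d$ are wanted. We now ask whether the cost in~\ref{R3} is unavoidable. For a list $\mathbf v=(v_1,\dots,v_M)$ of directions in $\SS_d$, write $D_{\mathbf v}(x)=\min_{i\leq M}(1+O_{v_i}(x))^{-1}$. The list may depend on $P_X$ and its members need not pass the threshold, but the same list is used for all curves.

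\begin{theorem}[Number of directions needed for ranking]\label{thm:opt}
Suppose that~\ref{G} holds, $\gamma_d\to0$, and $\liminf\sqrt d\,\gamma_d>0$. Then:
\begin{enumerate}[label=\upshape{(Q\arabic*)}]
\item\label{Q1} (\textbf{Too few directions}) If $\log M\ll\gamma_d^{-1/\alpha}$, then $\sup_{\mathbf v}\abs{\tau(D_{\mathbf v},D_{\gamma_d,d})}\to0$.
\item\label{Q2} (\textbf{Enough directions}) If $\log M\gg\gamma_d^{-1/\alpha}$, then $\sup_{\mathbf v}\tau(D_{\mathbf v},D_{\gamma_d,d})\to1$.
\item\label{Q3} (\textbf{Uniform directions}) Let $\mathbf V$ consist of $M$ independent draws from $\nu_d$, with no threshold. If $\log M\sim J(\gamma_d^2/(\alpha-1))$, where $J$ is computed from $\Sigma_d$, then $\log M\asymp\gamma_d^{-2/\alpha}$ and $\tau(D_{\mathbf V},D_{\gamma_d,d})\to1$.
\end{enumerate}
\end{theorem}

Table~\ref{tab} summarizes the case $\gamma_d=\beta_d$. The threshold is what makes the algorithm expensive. If it is dropped and $M$ is used as the tuning parameter, the same limiting ranks are obtained from far fewer uniform directions. The directions in~\ref{Q2} are drawn from a Gaussian law with covariance $(\Sigma_d+\gamma_d^2/(\alpha-1))^{-1}$, so that construction uses knowledge of $\Sigma$.

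\begin{table}[ht]
\centering
\caption{Recovering the ranks of $D_{\beta_d,d}$ under condition (G).}\label{tab}
\begin{tabular}{l|l}
Directions & Kendall's coefficient\\ \hline
uniform, with the threshold & tends to $1$ if and only if $\log M\gg d$\\
uniform, without the threshold & tends to $1$ for a suitable $M$ with $\log M\asymp d^{1/\alpha}$\\
best common list & tends to $1$ if $\log M\gg d^{1/(2\alpha)}$, and to $0$ if $\log M\ll d^{1/(2\alpha)}$
\end{tabular}
\end{table}

\begin{remark}
The critical value $\gamma_d^{-1/\alpha}$ is of the order of the square root of an effective dimension. Parts~\ref{Q1} and~\ref{Q2} are therefore related to a theorem of \citet{De2023}, according to which $2^{\Theta(\sqrt k)}$ halfspaces are necessary and sufficient to approximate, in Gaussian measure, the ball of measure $1/2$ in $\R^k$. We borrow two ideas from that work: a random polytope in the manner of \citet{Nazarov2003}, and the slow change of the measure of a polytope under dilation. What is added here is the reduction of \RPD{} to a quadratic form, the simultaneous treatment of all its level sets, and asymptotic independence below the critical value.
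\end{remark}

\section{Conclusion}

For the regularized projection depth, the number of random directions is a statistical tuning parameter. Under~\ref{A}, it combines with the threshold and the grid size into the single quantity $\beta_d/\sqrt{1-M^{-2/d}}$. For elliptical data with no threshold, it determines a ridge penalty. It is therefore advisable to report $M$ and $d$ together with the quantile level $u$.

Our results have limitations. Except for Theorem~\ref{thm:ridge} they are asymptotic, and $M$ enters through its logarithm, so convergence may be slow. The results on ranks concern population depths under~\ref{G}. The window $\log M\asymp\gamma_d^{-1/\alpha}$ in Theorem~\ref{thm:opt} is left open, and the lower bound does not apply to algorithms that adapt the directions to each curve.

\appendix

\section{Proofs for Section~\ref{sec2}}

We write $\rho=\rho_d$ and $r=\rho\sqrt d$. Since $\min\set{t,1}/2\leq1-e^{-t}\leq\min\set{t,1}$ for $t\geq0$,
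\begin{equation}\label{eq:r}
\tfrac12\min\set{d,2\log M}\leq r^2\leq\min\set{d,2\log M}.
\end{equation}
For a non-zero, positive semi-definite, trace-class operator $T$, let $\norm{w}_T=\inner{w,Tw}^{1/2}$. The first lemma describes the cloud of random directions in this seminorm.

\begin{lemma}\label{lem:cloud}
Fix such a $T$, $c>1$ and $\eta>0$. Let $V\sim\nu_d$ and $M\to\infty$. Then
\begin{enumerate}[label=\upshape(\alph*)]
\item $M\,\pr\bigl(\norm{V-h}_T>\eta/\sqrt d\text{ for all }h\in\HH_d\text{ with }\norm h\leq c\rho\bigr)\to0$;
\item $M\,\inf\bigl\{\pr(\norm{V-h}_T\leq\eta/\sqrt d)\colon h\in\HH_d,\ \norm h\leq\rho/c\bigr\}\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t_1\geq t_2\geq\cdots$ be the eigenvalues of $T$. By the min-max principle, the $j$th largest eigenvalue of $\Pi_dT\Pi_d$ on $\HH_d$ is at most $t_j$. We use coordinates in a corresponding orthonormal eigenbasis. Put $k=\lfloor\kappa r^2\rfloor$, where $\kappa\in(0,1/4)$ is a small constant depending on $T$, $c$ and $\eta$. By~\eqref{eq:r}, we have $k\to\infty$, $k\leq d/4$ and $k\leq2\kappa\log M$. As $t_j$ is non-increasing and summable,
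\begin{equation}\label{eq:tail}
\sum_{j>k}t_j\to0,\qquad r^2t_{k+1}\leq(k+1)t_{k+1}/\kappa\to0.
\end{equation}
Split $w\in\HH_d$ as $w'+w''$, where $w'$ contains the first $k$ coordinates.

(a) We show that $h=V'$ works outside an event of probability $o(1/M)$. For a unit vector $e$ and $t\geq0$, the standard bound on spherical caps is $\pr(\inner{V,e}\geq t)\leq(1-t^2)_+^{(d-1)/2}$. The unit sphere of $\R^k$ has a $(1-c^{-1/2})$-net with at most $K^k$ points, where $K=3/(1-c^{-1/2})$. If $\norm{V'}>c\rho$, then $\inner{V,e}\geq\sqrt c\,\rho$ for some $e$ in the net. Since $1-c\rho^2\leq(1-\rho^2)^c=M^{-2c/d}$,
\[
\pr(\norm{V'}>c\rho)\leq K^kM^{-c(d-1)/d}\leq M^{2\kappa\log K-c(d-1)/d}.
\]
This is $o(1/M)$ if $\kappa$ is small.

It remains to bound $\norm{V''}_T$. If $2\log M\geq d$, then $d\leq2r^2$, and $\norm{V''}_T\leq\sqrt{t_{k+1}}=o(d^{-1/2})$ surely. Otherwise $\log M\leq r^2$. The map $v\mapsto\norm{v''}_T$ is $\sqrt{t_{k+1}}$-Lipschitz, and $\E\norm{V''}_T^2\leq d^{-1}\sum_{j>k}t_j=o(1/d)$. On the sphere, an $L$-Lipschitz function exceeds its mean by $t$ with probability at most $2\exp(-c_1dt^2/L^2)$, where $c_1>0$ is absolute \citep[Theorem~5.1.4]{Vershynin2018}. Thus, for large $d$,
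\[
\pr\bigl(\norm{V''}_T>\eta/\sqrt d\bigr)\leq2\exp\bigl(-c_1\eta^2/(4t_{k+1})\bigr),
\]
which is $o(1/M)$ by~\eqref{eq:tail}.

(b) The vector $\sqrt d\,V'$ has density $A(1-\norm y^2/d)_+^{(d-k-2)/2}$ on $\R^k$. Here $A$ is $(\pi d)^{-k/2}$ times the ratio of the values of the gamma function at $d/2$ and at $(d-k)/2$. By log-convexity, that ratio is at least $((d-k-1)/2)^{k/2}\geq(d/4)^{k/2}$. Hence $A\geq(4\pi)^{-k/2}$.

Let $\mathcal C\subset\R^k$ be the cube with center $\sqrt d\,h'$ and half-side $\zeta=\eta/(3\sqrt{\tr T})$. For small $\kappa$, each $y\in\mathcal C$ satisfies $\norm y\leq r/c+\zeta\sqrt\kappa\,r\leq r/\sqrt c$. Since $1-\rho^2/c\geq(1-\rho^2)^{1/c}$, the density is at least $(4\pi)^{-k/2}M^{-1/c}$ on $\mathcal C$. Consequently, for small $\kappa$,
\[
\pr(\sqrt d\,V'\in\mathcal C)\geq(\zeta/\sqrt\pi)^kM^{-1/c}\geq M^{-1/\sqrt c}.
\]
On this event, $\norm{V'-h'}_T\leq\eta/(3\sqrt d)$. By~\eqref{eq:tail}, we also have $\norm{h''}_T\leq\rho\sqrt{t_{k+1}}=o(d^{-1/2})$ and
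\[
\E\bigl[\norm{V''}_T^2\mid V'\bigr]\leq(d-k)^{-1}\sum_{j>k}t_j=o(1/d).
\]
Markov's inequality now gives $\pr(\norm{V-h}_T\leq\eta/\sqrt d)\geq M^{-1/\sqrt c}/2$ for large $d$, uniformly in $h$.
\end{proof}

For the rest of this section, assume~\ref{A}, fix $x\in\HH$, and take
\[
T=x\otimes x+\E\left[\frac{X\otimes X}{1+\norm X^2}\right].
\]
Its trace is at most $\norm x^2+1$, with no moment condition on $X$. We call two positive numbers \emph{$c$-close} if their ratio lies in $[1/c,c]$.

\begin{lemma}\label{lem:stab}
There is $C<\infty$ such that $s(w)\leq C\norm w_T$ for all $w$. Moreover, for each $c>1$ there are $\eta,c_2>0$ such that the following hold for all $v\neq0$.
\begin{enumerate}[label=\upshape(\alph*)]
\item If $\norm{w-v}_T\leq\eta s(v)$, then $s(w)$ is $c$-close to $s(v)$, and $1+O_w(x)$ is $c$-close to $1+O_v(x)$.
\item With probability at least $1-4e^{-c_2n}$, $\widehat s(v)$ is $c$-close to $s(v)$, and $1+O_v(x;\widehat P_n)$ is $c$-close to $1+O_v(x)$.
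\end{enumerate}
In particular, $s$ is continuous on $\HH$, and $v\mapsto O_v(x)$ is continuous on $\HH\setminus\set0$.
\end{lemma}

\begin{proof}
For $L,t>0$, Markov's inequality gives
\begin{equation}\label{eq:markov}
\pr(\abs{\inner{X,w}}>t)\leq\pr(1+\norm X^2>L)+L\norm w_T^2/t^2.
\end{equation}
If the left side is below $1/2$, then $\abs{m(w)}\leq t$ and $s(w)\leq2t$. Taking $L$ large and $t$ a large multiple of $\norm w_T$ proves the first claim.

(a) Let $\eps\in(0,1/8)$. By~\eqref{eq:markov}, we can choose $\eta\leq\eps$, independent of $v$, such that $Y=(\inner{X,w}-m(v))/s(v)$ satisfies $\pr(\abs{Y-Y_v}>\eps)<\delta(\eps)$. By~\ref{A}, both $\pr(Y\geq2\eps)$ and $\pr(Y\leq-2\eps)$ are below $1/2$, so $\abs{\med[Y]}\leq2\eps$. Outside the same exceptional event, $\abs{Y-\med[Y]}$ is within $3\eps$ of $\abs{Y_v}$. Using~\ref{A} again, $\abs{\MAD[Y]-1}\leq4\eps$. Finally, $\abs{\inner{x,w-v}}\leq\eps s(v)$. Therefore
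\[
\abs{\frac{s(w)}{s(v)}-1}\leq4\eps,\qquad\frac{O_v(x)-3\eps}{1+4\eps}\leq O_w(x)\leq\frac{O_v(x)+3\eps}{1-4\eps},
\]
and it suffices to take $\eps$ small.

(b) By Hoeffding's inequality, with probability at least $1-4\exp(-2n\delta(\eps)^2)$, all four events in~\ref{A} have empirical frequency below $1/2$. The sample median of $Y_v$ is then within $\eps$ of $0$, and its sample MAD is within $2\eps$ of $1$. We conclude as in (a).
\end{proof}

The next lemma shows that a small relative change of a small threshold has a small relative effect on the depth.

\begin{lemma}\label{lem:slow}
For each $c>1$ and each positive sequence $\gamma_d\to0$,
\[
\limsup_{d\to\infty}\frac{1+\Gamma_{x,d}(\gamma_d)}{1+\Gamma_{x,d}(c\gamma_d)}\leq c^2.
\]
\end{lemma}

\begin{proof}
Testing with the directions $\Pi_dv/\norm{\Pi_dv}$, $v\in\SS$, and using continuity, we see that both $\Gamma_{x,d}(\gamma_d)$ and $\Gamma_{x,d}(c\gamma_d)$ converge to $\sup_{v\in\SS}O_v(x)$. We may therefore assume that this supremum is infinite.

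Take a direction attaining $\Gamma_{x,d}(\gamma_d)$, and rescale it to $w\in\HH_d$ with $s(w)=c^{-2}$. Then $\norm w\leq1/(c^2\gamma_d)$. We raise the MAD to $1$ by a bounded perturbation. With $\delta=\delta(1/2)$, condition~\ref{A} gives
\begin{equation}\label{eq:mass}
\pr(\abs{\inner{X,z}-m(z)}\leq2)\geq1/2+\delta\quad\text{whenever }s(z)\leq1.
\end{equation}
Fix $e\in\SS$ and let $e_d=\Pi_de$. The distribution functions of $\inner{X,e_d}$ converge uniformly to the continuous distribution function of $\inner{X,e}$. Hence there is a constant $L>0$ such that, for large $d$,
\[
\sup_{t\in\R}\pr(\abs{L\inner{X,e_d}-t}\leq4)<2\delta.
\]
If $s(w+Le_d)\leq1$, then the events in~\eqref{eq:mass} for $z=w$ and $z=w+Le_d$ would intersect with probability at least $2\delta$, contradicting this bound. By continuity, $s(\widetilde w)=1$ for some $\widetilde w=w+te_d$ with $t\in[0,L]$. For large $d$, we have $\norm{\widetilde w}\leq1/(c^2\gamma_d)+L\leq1/(c\gamma_d)$. The direction of $\widetilde w$ thus passes the threshold $c\gamma_d$.

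Choose $K$ with $\pr(\norm X>K)<\delta$. By~\eqref{eq:mass}, $\abs{\inner{X,\widetilde w}-m(w)}\leq2+LK$ with probability above $1/2$. Hence $\abs{m(\widetilde w)-m(w)}\leq2+LK$, and
\[
\Gamma_{x,d}(c\gamma_d)\geq O_{\widetilde w}(x)\geq c^{-2}\,\Gamma_{x,d}(\gamma_d)-2-L(K+\norm x).
\]
The claim follows because $\Gamma_{x,d}(\gamma_d)\to\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:eff}}]\mbox{}

\ref{E1} Let $V\sim\nu_d$. Lemma~\ref{lem:stab} gives $\E s(V)^2\leq C^2\tr T/d$, so $\beta_d=O(d^{-1/2})$. For the lower bound, let $X'$ be a copy of $X$, with $X$, $X'$, $V$ independent. If $s(v)\leq t$, then $\pr(\abs{\inner{X-X',v}}\leq2t)\geq1/4$. Thus, with $g$ an independent standard normal variable,
\[
\nu_d(s\leq t/\sqrt d)\leq4\,\pr\bigl(\sqrt d\,\abs{\inner{X-X',V}}\leq2t\bigr)\to4\,\pr(\abs g\,\norm{X-X'}\leq2t).
\]
Since $X\neq X'$ almost surely, the limit is below $u$ for small $t$. This proves $\beta_d\asymp d^{-1/2}$. The order of $\beta_d^*=\sqrt d\,\beta_d/r$ follows from~\eqref{eq:r}. In particular, $\beta_d^*\to0$.

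\ref{E2} Fix $c>1$ and take $\eta$ from Lemma~\ref{lem:stab}. By~\ref{E1}, Lemma~\ref{lem:cloud} applies with the radius $\eta\beta_d$ in place of $\eta/\sqrt d$.

The law of $V_i$ is at most $\nu_d/(1-u)$. By Lemma~\ref{lem:cloud}(a), with probability tending to one, each $V_i$ admits $h_i\in\HH_d$ with $\norm{h_i}\leq c\rho$ and $\norm{V_i-h_i}_T\leq\eta\beta_d\leq\eta s(V_i)$. Lemma~\ref{lem:stab}(a) gives $s(h_i)\geq\beta_d/c$, so that $s(h_i)/\norm{h_i}\geq\beta_d^*/c^2$. It also gives $1+O_{V_i}(x)\leq c(1+O_{h_i}(x))$. Hence
\begin{equation}\label{eq:up}
1+\Gamma^{(M)}_{x,d}\leq c\bigl(1+\Gamma_{x,d}(\beta_d^*/c^2)\bigr).
\end{equation}

Conversely, let $v\in\SS_d$ attain $\Gamma_{x,d}(c^2\beta_d^*)$, and put $h=\rho v/c$. Then $s(h)\geq c\beta_d$. By Lemma~\ref{lem:stab}(a), every $w$ in
\[
\mathcal U=\set{w\in\SS_d\colon\norm{w-h}_T\leq\eta\beta_d}
\]
satisfies $s(w)\geq\beta_d$ and $1+O_w(x)\geq(1+O_v(x))/c$. So $\pr(V_i\in\mathcal U)\geq\nu_d(\mathcal U)$, and $M\nu_d(\mathcal U)\to\infty$ by Lemma~\ref{lem:cloud}(b). With probability tending to one, some $V_i$ lies in $\mathcal U$, and
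\begin{equation}\label{eq:low}
1+\Gamma^{(M)}_{x,d}\geq c^{-1}\bigl(1+\Gamma_{x,d}(c^2\beta_d^*)\bigr).
\end{equation}
By~\eqref{eq:up}, \eqref{eq:low} and Lemma~\ref{lem:slow}, the two depths in~\ref{E2} are $c^6$-close with probability tending to one. Since $c>1$ is arbitrary, \ref{E2} follows.

\ref{E3} Let $\mathcal B\subset\SS_d$ be the random set of directions for which the conclusion of Lemma~\ref{lem:stab}(b) fails. Then $\E\nu_d(\mathcal B)\leq4e^{-c_2n}$, so $\nu_d(\mathcal B)\leq M^{-2}$ with probability tending to one. We condition on a sample with this property. All bounds below are uniform over such samples.

For large $d$, $\widehat\beta_d$ lies between $1/c$ times the $u/2$-quantile of $s(V)$ and $c$ times its $(1+u)/2$-quantile. Thus $\widehat\beta_d\asymp d^{-1/2}$ by~\ref{E1}. The conditional probability that some sampled direction lies in $\mathcal B$ is at most $1/((1-u)M)$. Sampled directions outside $\mathcal B$ satisfy $s(V_i)\geq\widehat\beta_d/c$. The argument for~\eqref{eq:up}, with radius $\eta\widehat\beta_d/c$, then shows that with probability tending to one
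\[
1/\widehat D^{(M)}_d(x)\leq c^2\bigl(1+\Gamma_{x,d}(c^{-3}\widehat\beta_d/\rho)\bigr).
\]
For the converse, define $\mathcal U$ with radius $\eta\widehat\beta_d$, starting from a direction $v$ that attains $\Gamma_{x,d}(c^3\widehat\beta_d/\rho)$. Each $w\in\mathcal U\setminus\mathcal B$ has $\widehat s(w)\geq s(w)/c\geq\widehat\beta_d$, and $M\nu_d(\mathcal U\setminus\mathcal B)\to\infty$. So, with probability tending to one,
\[
1/\widehat D^{(M)}_d(x)\geq c^{-2}\bigl(1+\Gamma_{x,d}(c^3\widehat\beta_d/\rho)\bigr).
\]
Lemma~\ref{lem:slow} holds for every positive null sequence, and hence uniformly over the possible values of $\widehat\beta_d/\rho$. We conclude as in~\ref{E2}.
\end{proof}

\section{Proofs for Section~\ref{sec3.1}}

Write $y=x-\mu$ and $R=R_x$, and let $\sigma_1\geq\dots\geq\sigma_d>0$ be the eigenvalues of $\Sigma$. The functions in~\eqref{eq:RJN} are decreasing. For $t\geq0$, we have $R(\lambda e^t)\geq e^{-t}R(\lambda)$ and $N(\lambda e^t)\geq e^{-t}N(\lambda)$. The derivative of $t\mapsto J(\lambda e^t)$ is $-N(\lambda e^t)/2$. It follows that
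\begin{equation}\label{eq:J}
J(\lambda e^{-t})\geq J(\lambda)+\frac{tN(\lambda)}2\quad(t\geq0),\qquad
J(\lambda e^{t})\leq J(\lambda)-\frac{tN(\lambda)}4\quad(0\leq t\leq1).
\end{equation}

\begin{lemma}\label{lem:one}
Let $V$ be uniform on the unit sphere, $y\neq0$, and $p(\lambda)=\pr(O_V(x)^2\geq R(\lambda))$. For $\lambda>0$ and $\eps\in(0,1]$,
\begin{enumerate}[label=\upshape(\alph*)]
\item $\pr\bigl(O_V(x)^2\geq e^\eps R(\lambda)\bigr)\leq\sqrt{2/\eps}\;e^{-J(\lambda)}$;
\item $p(\lambda e^\eps)\geq\frac13\sqrt\eps\;e^{-J(\lambda)}$;
\item $p(\lambda)\leq2(1+\sigma_1/\lambda)^{1/2}N(\lambda)^{-1/2}e^{-J(\lambda)}$, provided that $N(\lambda)\geq2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Outlyingness does not depend on the length of the direction, so we may replace $V$ by a standard Gaussian vector $W$. By Markov's inequality and the matrix determinant lemma, the probability in (a) is at most
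\[
\E\exp\left(\frac{e^{-\eps}\inner{y,W}^2/R(\lambda)-\inner{W,\Sigma W}}{2\lambda}\right)
=\det\left(\Id+\frac\Sigma\lambda-\frac{e^{-\eps}\,y\otimes y}{\lambda R(\lambda)}\right)^{-1/2}
=\frac{e^{-J(\lambda)}}{\sqrt{1-e^{-\eps}}}.
\]
The matrix here is positive definite by the Cauchy--Schwarz inequality. Since $1-e^{-\eps}\geq\eps/2$, (a) follows.

Next, $p(\lambda)=\pr(\inner{W,QW}\leq0)$ for $Q=\Sigma-y\otimes y/R(\lambda)$. The vector $(\Sigma+\lambda)^{-1}y$ is an eigenvector of $Q$ with eigenvalue $-\lambda$. By interlacing, the other eigenvalues satisfy $\sigma_{j+1}\leq\ell_j\leq\sigma_j$ for $j<d$. For a standard normal $g$ and $t\geq0$, the formula of \citet{Craig1991} reads
\[
\pr(\abs g\geq t)=\frac2\pi\int_0^{\pi/2}\exp\left(-\frac{t^2}{2\sin^2\theta}\right)\dd\theta.
\]
With independent standard normal $g_0,\dots,g_{d-1}$, we obtain
\[
p(\lambda)=\pr\Bigl(\lambda g_0^2\geq\sum_{j=1}^{d-1}\ell_jg_j^2\Bigr)=\frac2\pi\int_0^{\pi/2}\prod_{j=1}^{d-1}\left(1+\frac{\ell_j}{\lambda\sin^2\theta}\right)^{-1/2}\dd\theta.
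\]
For $z=\lambda\sin^2\theta$, the integrand lies between $e^{-J(z)}$ and $(1+\sigma_1/z)^{1/2}e^{-J(z)}$.

For (b), use this at $\lambda e^\eps$ and keep only the range $\sin^2\theta\geq e^{-\eps}$. Its length is $\arcsin\sqrt{1-e^{-\eps}}\geq\sqrt{\eps/2}$, and on it the integrand is at least $e^{-J(\lambda)}$.

For (c), \eqref{eq:J} bounds the integrand by $(1+\sigma_1/\lambda)^{1/2}e^{-J(\lambda)}(\sin\theta)^{N(\lambda)-1}$. Since $\cos t\leq e^{-t^2/2}$ on $[0,\pi/2]$, the last factor integrates to at most $\sqrt{\pi/N(\lambda)}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:ridge}}]
Let $S=\max_iO_{V_i}(x)^2$ and $N=N(\lambda_M)$, and recall that $J(\lambda_M)=\log M$. Because $e^{2\eps}R(\lambda_M)\geq e^\eps R(\lambda_Me^{-\eps})$, Lemma~\ref{lem:one}(a) and~\eqref{eq:J} give
\[
\pr\bigl(S>e^{2\eps}R(\lambda_M)\bigr)\leq M\sqrt{2/\eps}\;e^{-J(\lambda_Me^{-\eps})}\leq\sqrt{2/\eps}\;e^{-\eps N/2}.
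\]
Let $p=p(\lambda_Me^{2\eps})$. Because $e^{-2\eps}R(\lambda_M)\leq R(\lambda_Me^{2\eps})$, Lemma~\ref{lem:one}(b) and~\eqref{eq:J} give
\[
\pr\bigl(S<e^{-2\eps}R(\lambda_M)\bigr)\leq(1-p)^M\leq\frac1{Mp}\leq\frac{3\,e^{J(\lambda_Me^\eps)}}{M\sqrt\eps}\leq\frac3{\sqrt\eps}\,e^{-\eps N/4}.
\]
Adding the two bounds completes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec3.2}}

Assume~\ref{G}. Let $q$ be the $3/4$-quantile of the standard normal law. Then $\Pi_d(X-\mu)=q^{-1}\Sigma_d^{1/2}\xi$ with $\xi$ standard Gaussian in $\HH_d$. For non-zero $v\in\HH_d$,
\[
q\,O_v(X)=\abs{\inner{\xi,\omega(v)}},\qquad\text{where }\omega(v)=\Sigma_d^{1/2}v/s(v)\in\SS_d.
\]
From now on, $N$ and $J$ are computed from $\Sigma_d$. Recall that $a=1-1/\alpha$, and put
\[
B_\lambda=\Sigma_d(\Sigma_d+\lambda)^{-1},\qquad
G_\lambda=\inner{\xi,B_\lambda\xi}^{1/2},\qquad
Z_\lambda=\frac{G_\lambda^2-N(\lambda)}{\sqrt{2\tr B_\lambda^2}}.
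\]
We call a sequence $\lambda=\lambda_d$ \emph{admissible} if $\lambda\to0$ and $\liminf d\lambda>0$.

\begin{lemma}\label{lem:spec}
There is $C_0>0$ such that, for each admissible $\lambda$,
\begin{equation}\label{eq:spec}
N(\lambda)\sim C_0\lambda^{-1/\alpha},\qquad\tr B_\lambda^2\sim aN(\lambda),\qquad2J(\lambda)\sim\alpha N(\lambda),
\end{equation}
and
\begin{equation}\label{eq:G}
G_\lambda=\sqrt{N(\lambda)}+\sqrt{a/2}\;Z_\lambda+o_\pr(1).
\end{equation}
If $\lambda'$ is also admissible and $\lambda'/\lambda\to\varrho^2$ with $\varrho\in[0,1]$, then $(Z_\lambda,Z_{\lambda'})$ converges in law to a standard bivariate normal vector with correlation $\psi_\alpha(\varrho)$.
\end{lemma}

\begin{proof}
Let $\sigma_{j,d}$ be the ordered eigenvalues of $\Sigma_d$, with $\sigma_{j,d}=0$ for $j>d$. They are also the eigenvalues of $\Sigma^{1/2}\Pi_d\Sigma^{1/2}$. By~\ref{G} and Weyl's inequality, $0\leq\sigma_j-\sigma_{j,d}=o(1/d)=o(\lambda)$ uniformly in $j$. For continuous $f$ with $0\leq f(t)\leq\log(1+t)$, dominated convergence with $j=\lceil t\lambda^{-1/\alpha}\rceil$ gives
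\[
\lambda^{1/\alpha}\sum_jf(\sigma_{j,d}/\lambda)\to c_0^{1/\alpha}\int_0^\infty f(t^{-\alpha})\dd t.
\]
We apply this to $t/(1+t)$, to its square, and to $\log(1+t)$. Integration by parts shows that the three integrals are in the proportion $1:a:\alpha$, which proves~\eqref{eq:spec}. As $Z_\lambda$ has unit variance, $G_\lambda^2/N(\lambda)\pto1$. Dividing $G_\lambda^2-N(\lambda)$ by $G_\lambda+\sqrt{N(\lambda)}$ yields~\eqref{eq:G}.

In an eigenbasis of $\Sigma_d$, both $Z_\lambda$ and $Z_{\lambda'}$ are linear combinations of the independent variables $\xi_j^2-1$, with coefficients tending to zero uniformly. By the Lindeberg theorem, it remains to find the limit of their correlation
\[
\tr(B_\lambda B_{\lambda'})\big/\bigl(\tr B_\lambda^2\,\tr B_{\lambda'}^2\bigr)^{1/2}.
\]
If $\varrho=1$, the ratios of corresponding eigenvalues of $B_\lambda$ and $B_{\lambda'}$ tend to one uniformly, and the limit is one. If $\varrho<1$, we use the identity $(\lambda-\lambda')B_\lambda B_{\lambda'}=\lambda B_\lambda-\lambda'B_{\lambda'}$. With~\eqref{eq:spec}, it gives the limit $\varrho^{1/\alpha}(1-\varrho^{2a})/(a(1-\varrho^2))=\psi_\alpha(\varrho)$.
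\end{proof}

The following lemma upgrades first-order asymptotics to the precision needed for ranks. The idea is that first-order information already locates the maximizing direction, which is the gradient of the outlyingness.

\begin{lemma}\label{lem:lin}
Let $\gamma_d\to0$ with $\liminf\sqrt d\,\gamma_d>0$. Put $\lambda=\gamma_d^2/(\alpha-1)$ and $F=q\,\Gamma_{X,d}(\gamma_d)$. Then, for some constants $A_d$,
\begin{equation}\label{eq:lin}
F\big/\sqrt{N(\lambda)/a}\pto1\qquad\text{and}\qquad F=A_d+Z_\lambda/\sqrt2+o_\pr(1).
\end{equation}
If $M\to\infty$ and $\gamma_d=\beta_d^*$, then~\eqref{eq:lin} also holds for $F=q\,\Gamma^{(M)}_{X,d}$, with $A_d$ a function of $V_1,\dots,V_M$.
\end{lemma}

\begin{proof}
Write $B=B_\lambda$ and $G=G_\lambda$. We first treat the exact depth. If $v\in\SS_d$ and $s(v)\geq\gamma_d$, then
\begin{equation}\label{eq:ell}
\inner{\omega(v),B^{-1}\omega(v)}=1+\lambda/s(v)^2\leq1+1/(\alpha-1)=1/a.
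\end{equation}
The Cauchy--Schwarz inequality gives $F\leq G/\sqrt a$. For a lower bound, fix $c>1$ and take $w=(\Sigma_d+c\lambda)^{-1}\Sigma_d^{1/2}\xi$. By~\eqref{eq:spec} and Chebyshev's inequality, the following equivalences hold in probability:
\[
s(w)^2=\inner{\xi,B_{c\lambda}^2\xi}\sim aN(c\lambda),\qquad
c\lambda\norm w^2=\inner{\xi,(B_{c\lambda}-B_{c\lambda}^2)\xi}\sim(1-a)N(c\lambda).
\]
Thus $s(w)^2/\norm w^2\sim c\gamma_d^2$, and the direction of $w$ passes the threshold with probability tending to one. Moreover,
\[
\inner{\xi,\omega(w)}=G_{c\lambda}^2/s(w)\sim c^{-1/(2\alpha)}\sqrt{N(\lambda)/a}.
\]
Letting $c\downarrow1$ proves the first part of~\eqref{eq:lin}.

As a function of $\xi$, $F$ is the support function of a compact set of unit vectors $\pm\omega(v)$. It is $1$-Lipschitz, and almost everywhere its gradient is the maximizing vector. Also $\nabla G=B\xi/G$ has norm at most one. Since $0\prec B\preceq\Id$, every $\omega\in\HH_d$ satisfies
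\begin{equation}\label{eq:grad}
\norm{\omega-\nabla G/\sqrt a}^2\leq\norm{B^{-1/2}(\omega-\nabla G/\sqrt a)}^2=\inner{\omega,B^{-1}\omega}-\frac{2\inner{\xi,\omega}}{\sqrt a\,G}+\frac1a.
\end{equation}
For $\omega=\nabla F$, \eqref{eq:ell} bounds the right side by $2/a-2F/(\sqrt a\,G)$, which tends to zero in probability. The left side is bounded. The Gaussian Poincar\'e inequality therefore gives
\[
\operatorname{Var}(F-G/\sqrt a)\leq\E\norm{\nabla F-\nabla G/\sqrt a}^2\to0.
\]
Together with~\eqref{eq:G}, this proves the second part of~\eqref{eq:lin}.

Now let $F=q\,\Gamma^{(M)}_{X,d}$ and $\gamma_d=\beta_d^*$, which is allowed by~\ref{E1}. The first part of~\eqref{eq:lin} follows from the exact case and from~\ref{E2}, applied conditionally on $X$. Almost surely, $\nabla F=\pm\omega(V_i)$ for a maximizing index $i$. Fix $\eps>0$, and apply Lemma~\ref{lem:cloud}(a) conditionally on $X$, with $T=\Sigma+(X-\mu)\otimes(X-\mu)$. With probability tending to one, every sampled direction, and in particular $V_i$, admits $h\in\HH_d$ such that
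\[
\norm h\leq(1+\eps)\rho,\qquad s(V_i-h)\leq\eps\beta_d,\qquad\abs{\inner{X-\mu,V_i-h}}\leq\eps\beta_d.
\]
Put $\omega=\pm\Sigma_d^{1/2}h/s(V_i)$, with the same sign as in $\nabla F$. Since $s(V_i)\geq\beta_d$, we have $\norm{\omega-\nabla F}\leq\eps$ and $\inner{\xi,\omega}\geq F-q\eps$. Furthermore,
\[
\inner{\omega,B^{-1}\omega}=\frac{s(h)^2+\lambda\norm h^2}{s(V_i)^2}\leq(1+\eps)^2\left(1+\frac{\lambda\rho^2}{\beta_d^2}\right)=\frac{(1+\eps)^2}a.
\]
By~\eqref{eq:grad}, $\norm{\nabla F-\nabla G/\sqrt a}\leq\eps+\sqrt{(2\eps+\eps^2)/a}+o_\pr(1)$. As $\eps$ is arbitrary and the gradients are bounded, $\E\norm{\nabla F-\nabla G/\sqrt a}^2\to0$. We finish by applying the Poincar\'e inequality conditionally on $V_1,\dots,V_M$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:ranks}}]
Put $\lambda=(\beta_d^*)^2/(\alpha-1)$ and $\lambda'=\beta_d^2/(\alpha-1)$. Both are admissible by~\ref{E1}, and $\lambda'/\lambda=\rho_d^2$. The term $A_d$ in~\eqref{eq:lin} cancels when the outlyingness of $X'$ is subtracted from that of $X$. Up to a positive constant factor and an error $o_\pr(1)$, this difference is $Z_\lambda(X)-Z_\lambda(X')$ for both $D_d^{(M)}$ and $D_{\beta_d^*,d}$. Its limit law is continuous, so~\ref{R1} follows.

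For $D_{\beta_d,d}$, the corresponding difference is $Z_{\lambda'}(X)-Z_{\lambda'}(X')$. If $\rho_d\to\varrho$, then by Lemma~\ref{lem:spec} the two differences converge jointly to a centered normal vector with correlation $\psi_\alpha(\varrho)$. For such a vector, the expected sign of the product of the coordinates is $(2/\pi)\arcsin\psi_\alpha(\varrho)$. By the first part of~\eqref{eq:lin}, the ratio of depths in~\ref{R2} is $(1+o_\pr(1))\sqrt{N(\lambda)/N(\lambda')}$, which tends to $\varrho^{1/\alpha}$. This proves~\ref{R2}.

Finally, $\psi_\alpha(e^{-t})=\sinh(at)/(a\sinh t)$ lies strictly between $0$ and $1$ for $t>0$. Also, $\rho_d\to1$ if and only if $\log M\gg d$, and $\rho_d\to0$ if and only if $\log M\ll d$. Applying~\ref{R2} along subsequences on which $\rho_d$ converges gives~\ref{R3}.
\end{proof}

\section{Proofs for Section~\ref{sec4}}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:opt}}]
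Put $\lambda=\gamma_d^2/(\alpha-1)$, $B=B_\lambda$, $Z=Z_\lambda$ and $N=N(\lambda)$. Then $\sqrt N\asymp\gamma_d^{-1/\alpha}$ by~\eqref{eq:spec}. By Lemma~\ref{lem:lin}, $D_{\gamma_d,d}$ orders $X$ and $X'$ in the same way as $-Z$, with probability tending to one. It thus suffices to compare $Z$ with
\[
F=\max_{i\leq M}\abs{\inner{\xi,\omega(v_i)}}.
\]

\ref{Q1} Take any sequence of lists, and let $H$ be the distribution function of $F$. It is continuous and strictly increasing on $[0,\infty)$. We use the inequality of \citet{Nazarov2003} in the form proved by \citet{CCK2017}: the maximum of $k$ jointly Gaussian standard normal variables falls in an interval of length $t$ with probability at most $t(\sqrt{2\log k}+2)$. We claim that
\begin{equation}\label{eq:dil}
\sup_{t\geq0}\bigl(H((1+\eps_d)t)-H(t)\bigr)\to0\quad\text{whenever }\eps_d\geq0\text{ and }\eps_d\log M\to0.
\end{equation}
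For $t\leq K\sqrt{\log(2M)}$ with $K$ fixed, this follows from the inequality with $k=2M$. For larger $t$, we have $1-H(t)\leq(2M)^{1-K^2/2}$, which is arbitrarily small for large $K$. This proves~\eqref{eq:dil}.

Fix $\theta\in\R$, and let $\pr_\theta$ have density proportional to $e^{\theta Z}$ with respect to $\pr$. For large $d$, $\xi$ is centered Gaussian under $\pr_\theta$, with covariance $(\Id-2\theta B/\sqrt{2\tr B^2})^{-1}$. This lies between $(1+\eps)^{-1}\Id$ and $(1-\eps)^{-1}\Id$, where $\eps=2\abs\theta/\sqrt{2\tr B^2}=O(N^{-1/2})$. Increasing the covariance of a centered Gaussian vector cannot increase the probability of a symmetric convex set \citep{Anderson1955}. Hence
\[
H(t\sqrt{1-\eps})\leq\pr_\theta(F\leq t)\leq H(t\sqrt{1+\eps}).
\]
Since $\log M\ll\sqrt N$, \eqref{eq:dil} shows that $\pr_\theta(F\leq t)-H(t)\to0$ uniformly in $t$. Also $\log\E e^{\theta Z}=\theta^2/2+O(N^{-1/2})$, by expanding the Gaussian determinant. It follows that
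\[
\E\bigl[e^{\theta Z}\,\mathbf 1\{H(F)\leq p\}\bigr]\to p\,e^{\theta^2/2}\quad\text{for all }\theta\in\R\text{ and }p\in(0,1).
\]
By the continuity theorem for moment generating functions, $(H(F),Z)$ converges in law to a pair of independent uniform and normal variables. Kendall's coefficient therefore tends to zero. As the lists were arbitrary, \ref{Q1} follows.

\ref{Q2} Directions may be repeated, so we can decrease $M$ and assume $\sqrt N\ll\log M\ll N$. Let $W_1,\dots,W_M$ be independent standard Gaussian vectors in $\HH_d$, and let $v_i$ be the direction of $(\Sigma_d+\lambda)^{-1/2}W_i$. Then
\[
F=\max_{i\leq M}\frac{\abs{\inner{B^{1/2}\xi,W_i}}}{\norm{B^{1/2}W_i}}.
\]
Given $\xi$, this is the setting of Lemma~\ref{lem:one} with scatter $B$ and $y=B^{1/2}\xi$. We mark the corresponding functions by a tilde. The eigenvalues $b_j$ of $B$ lie in $(0,1)$, so both $2\widetilde J(t)$ and $\widetilde N(t)$ lie between $N/(t+1)$ and $N/t$. Define the non-random number $\Lambda$ by
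\[
Me^{-\widetilde J(\Lambda)}=\sqrt{\log M}.
\]
Then $\Lambda\to\infty$ and $\widetilde N(\Lambda)\sim2\log M$. Fix $K\geq1$ and put $\eps=K/\widetilde N(\Lambda)$. For large $d$, parts (c) and (b) of Lemma~\ref{lem:one}, together with~\eqref{eq:J}, give
\[
M\widetilde p(\Lambda e^{-\eps})\leq2e^{-K/2},\qquad M\widetilde p(\Lambda e^{2\eps})\geq e^{K/4}/5.
\]
As in the proof of Theorem~\ref{thm:ridge}, $F^2/\widetilde R(\Lambda)$ then lies in $[e^{-2\eps},e^\eps]$ with conditional probability at least $1-7e^{-K/4}$. Hence $F^2=\widetilde R(\Lambda)(1+O_\pr(1/\log M))$.

Now $\Lambda\widetilde R(\Lambda)=\sum_jw_j\xi_j^2$, where $w_j=b_j\Lambda/(b_j+\Lambda)$ satisfies $0\leq b_j-w_j\leq b_j/\Lambda$. Therefore
\[
\Lambda F^2=\sum_jw_j+\sqrt{2\tr B^2}\;Z+O_\pr\left(\frac{\sqrt N}\Lambda+\frac N{\log M}\right).
\]
The remainder is $o_\pr(\sqrt N)$. So $F$ and $Z$ order $X$ and $X'$ in the same way with probability tending to one. Kendall's coefficient, averaged over the directions, tends to one, and some realization of the directions does at least as well as the average.

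\ref{Q3} By~\eqref{eq:spec}, $J(\lambda)\asymp\gamma_d^{-2/\alpha}$ and $J(c\lambda)\sim c^{-1/\alpha}J(\lambda)$ for each $c>0$. Since $J$ is decreasing and $J(\lambda_M)=\log M\sim J(\lambda)$, we get $\lambda_M\sim\lambda$. Apply Theorem~\ref{thm:ridge} in $\HH_d$, conditionally on $X$, with $\eps=N^{-3/4}$. Together with~\eqref{eq:G}, it yields
\[
F=G_{\lambda_M}\bigl(1+O_\pr(N^{-3/4})\bigr)=\sqrt{N(\lambda_M)}+\sqrt{a/2}\;Z_{\lambda_M}+o_\pr(1).
\]
By Lemma~\ref{lem:spec} with $\varrho=1$, we have $Z_{\lambda_M}-Z\pto0$. Thus $F$ and $Z$ again induce the same order with probability tending to one.
\end{proof}

\end{document}
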